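\documentclass{amsart}
\usepackage{amsmath,amssymb,microtype,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\erm}{\hfill$\square$}
\DeclareMathOperator{\vol}{vol}
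\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[Transfer of Learned Model Error]{Learning Model Error in One Climate\\ and Using It in Another:\\ A Sharp Transfer Theorem for Closures with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid models add a learned closure to known physics, and one of their attractions is that the physics can be changed after training. We ask when a closure with memory, fitted to passive observations of one regime, is accurate in the others, and how accurate it is.

First, we prove a transfer theorem. For a closure driven by a scalar signal, it suffices that the fractal dimension of the signal exceed the total number of hidden variables, true and learned. A training error $\epsilon$ then implies, with high probability, an error of at most $\epsilon^{c/\log\log(1/\epsilon)}$ over a fixed horizon, for all inputs of bounded size and speed. The bound is uniform over an infinite-dimensional class of analytic closures and over all ways of initializing the hidden state. It requires no controllability, observability or stability of either closure.

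Secondly, we show that the theorem is sharp. The dimension threshold cannot be lowered. The factor $\log\log(1/\epsilon)$ cannot be removed for any finite-dimensional system, once the closure has two spare hidden variables.

We deduce guarantees for forecasts under new physics after training on a single ergodic trajectory, and bounds that are uniform in time for contractive closures. We verify the hypotheses for a Lorenz '96 Multiscale system with local closures and random initial data. We also show that a closure which sees the whole resolved state can fit perfectly and still predict an arbitrary multiple of the true forcing.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Literature Review}

A hybrid model consists of a mechanistic vector field $f_0$, which is trusted but incomplete, and a learned term representing what it omits. Levine and Stuart \cite{LS} provide a framework for such models. When the omitted processes have a state of their own, the model error is an operator on the history of the resolved variables. They prove that recurrent closures can approximate the resulting dynamics, train them by data assimilation, and draw attention to the choice of the number of hidden variables. Throughout their work $f_0$ is fixed.

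In applications, $f_0$ is often kept separate because one intends to change it. A climate modeler learns a closure from the present climate and then increases the forcing. Approximation theorems do not justify this step. They say that \emph{some} closure is good, whereas we need to know that \emph{every} closure which fits the data is good, on inputs unlike those in the data. The data form a finite-dimensional family of paths, the possible inputs form an infinite-dimensional one, and the hidden states are never seen. We review three bodies of work which bear on this problem.

\subsubsection{Learned Closures Under a Change of Forcing}
Approximation theory for partially observed systems is developed in \cite{Harlim,LS,Calvello}, in each case for fixed dynamics. The evidence on changes of forcing is largely empirical. Neural closures lose accuracy in much warmer climates \cite{Rasp}, and recurrent closures for the Lorenz '96 system benefit from retraining when the forcing is increased \cite{Chatto}. Falasca \cite{Falasca} and Falasca and Zanna \cite{FZ} show that a model may reproduce stationary statistics and yet respond wrongly to forcing, and they identify partial observation as a central difficulty.

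\subsubsection{Persistent Excitation and Universal Inputs}
For controllable linear systems, the fundamental lemma of Willems et al.\ \cite{Willems} says that the response to a sufficiently rich input determines all other responses. A robust version is proved in \cite{Coulson}, and a converse in \cite{Shakouri}, which also lists extensions to structured nonlinear classes. Data collected in closed loop need not be informative \cite{Gustavsson}, but they are if the rest of the loop has high enough order \cite{Gevers}. Our dimension condition is a nonlinear counterpart of that principle.

For analytic systems, Sussmann \cite{Sussmann} proved that a generic input separates all states which any input can separate. Wang and Sontag \cite{WS} relate state dimension to the order of the differential equations linking input and output. They also show that some smooth input, but no analytic one, separates all analytic systems at once \cite{SW}. These results are the closest antecedents of ours. They concern exact equality of outputs, and give no estimate when outputs agree only approximately, as they do after training. Quantitative results are available for fully observed models which are linear in finitely many parameters. These use either random excitation \cite{Musavi} or the dimension of a chaotic attractor \cite{TW}. We know of no stability estimate which is uniform over a nonparametric class of nonlinear systems with hidden states.

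\subsubsection{Propagation of Smallness}
A bounded analytic function which is of size $\epsilon$ on an interval is of size at most $\epsilon^\theta$ on a larger one \cite{Trefethen}. For polynomials, smallness also propagates from sets of codimension less than one, as Yomdin \cite{Yomdin} shows using Vitushkin's bounds on covering numbers \cite{YC}. We borrow that counting argument. Our induction over Lie derivatives is modeled on the use of Norris's lemma \cite{Norris} in Malliavin calculus. There the roughness of Brownian motion drives the induction. Our inputs are analytic, and their dimension has to take its place.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove that, above a dimension threshold, training error $\epsilon$ implies transfer error at most $\epsilon^{c/\log\log(1/\epsilon)}$, uniformly over analytic closures with a given number of hidden variables (Theorem \ref{t:main}).
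\item We prove that this modulus is optimal up to the value of $c$, and that the threshold is optimal (Theorem \ref{t:sharp}). In particular, the H\"older stability of ordinary analytic continuation fails for closures with memory.
\item We obtain bounds which are uniform in time for contractive closures (Theorem \ref{t:long}), and bounds on forecasts under new physics after training on one trajectory (Theorem \ref{t:learn}).
\item We verify the dimension condition in examples, and show that transfer fails for closures which see the entire resolved state of an unforced system.
\end{enumerate}

Sections \ref{s:setting} and \ref{s:learning} define the systems and the errors of interest. Section \ref{s:theory} states contributions 1--3, and Section \ref{s:examples} contains contribution 4. The theorems are proved in the Appendix.

\section{Dynamical Systems Setting}
\label{s:setting}

We write $|\cdot|$ for the maximum norm, $Q_d=[-1,1]^d$, and $\cN_\rho(S)$ for the open $\rho$-neighborhood in $\mathbb{C}^d$ of a set $S\subset\R^d$. Vector fields and observables are real at real points.

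\subsection{True and Hybrid Models}
The resolved state $x=(x_1,\dots,x_K)$ is divided into blocks $x_k\in\R^q$. Each block is coupled to hidden variables $y_k\in\R^{d_y}$:
\begin{equation}\label{eq:true}
\dot x_k=f_{0,k}(x)+m_k^\dag(x_k,y_k),\qquad \dot y_k=g_k^\dag(x_k,y_k).
\end{equation}
Only $f_0$ is known and only $x$ is observed. The hybrid model has hidden variables $r_k\in\R^{d_r}$:
\begin{equation}\label{eq:hybrid}
\dot x_k=f_{0,k}(x)+m_k(x_k,r_k),\qquad \dot r_k=g_k(x_k,r_k).
\end{equation}
We take $d_y,d_r\ge1$. The case $K=1$ is the non-Markovian setting of \cite{LS}. Large $K$ describes closures which act column by column, as in atmospheric models \cite{Grabowski}. A \emph{change of physics} replaces $f_0$ by another vector field in both systems.

\subsection{Closures as Operators}
Until Section \ref{ss:learn} we consider one block and drop the index $k$. Fix $\rho\in(0,1]$, $M\ge2$ and a horizon $\tau\ge1$.

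\begin{definition}
The class $\cM_d$ consists of the \emph{closures} $\cl=(g,m,\cR)$ with the following properties. The functions $g$ and $m$ are holomorphic and bounded by $M$ on $\cN_\rho(Q_{q+d})$. The set of initial states $\cR\subset Q_d$ is nonempty and compact. For every $r_0\in\cR$ and every piecewise continuous $v\colon[0,\tau]\to Q_q$, the solution of
\[
\dot r=g(v,r),\qquad r(0)=r_0
\]
remains in $Q_d$ on $[0,\tau]$. We write $m_t(v;r_0)=m(v(t),r(t))$.
\end{definition}

The unit cubes are a normalization, and may be much larger than the region visited in training. After rescaling, the recurrent networks of \cite{LS} with $\tanh$ or GeLU activations belong to such a class. The class restricts the number of hidden variables, but not the number of parameters.

\section{Statistical Learning Under a Change of Physics}
\label{s:learning}

A \emph{window} is a pair $(u,y_0)$, where $u\colon[0,1]\to Q_q$ is the observed path of the block and $y_0$ is its hidden initial state. The training regime is described by a probability law $\bP$ on windows. Given the true closure $\cl^\dag$, a learned closure $\cl$ and an initial state $r_0$, the \emph{fitting error} is
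\[
\cE(\cl,r_0)=\Bigl(\int_0^1\bigl|m_t(u;r_0)-m_t^\dag(u;y_0)\bigr|^2dt\Bigr)^{1/2}.
\]
It can be computed from data, since $m_t^\dag(u;y_0)=\dot x_k-f_{0,k}(x)$. The \emph{risk} is
\[
\cI_\infty(\cl)=\bE\,\min_{r_0\in\cR}\cE(\cl,r_0).
\]

After a change of physics the closure receives different inputs. Let $\cV$ be the set of all $2M$-Lipschitz paths $v\colon[0,\tau]\to Q_q$. The \emph{transfer error} is
\[
\cD(\cl,r_0)=\sup_{v\in\cV}\ \sup_{0\le t\le\tau}\bigl|m_t(v;r_0)-m^\dag_t(v;y_0)\bigr|.
\]
Both errors depend on the window. Our goal is to bound $\cD$ in terms of $\cE$, and the answer involves the modulus
\[
\omega_c(\epsilon)=\epsilon^{\,c/\log\log(1/\epsilon)}.
\]

\begin{remark}
Replacing $\epsilon$ by a fixed power of $\epsilon$ only changes $c$, so the choice of loss is not important. For example, the objectives in \cite{LS} compare $x$ with a solution $\hat x$ of \eqref{eq:hybrid}. Suppose that $f_0$ is $C^1$, that $\hat x$ stays in the cube, and that $\|x-\hat x\|_{L^2(0,1)}\le\epsilon$. Both paths have bounded second derivatives, so interpolation bounds the derivative of $x-\hat x$ by $C\sqrt\epsilon$ in $L^2$. The Gronwall Lemma then gives $\cE\le C\sqrt\epsilon$.
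\erm
\end{remark}

\section{Underpinning Theory}
\label{s:theory}

\subsection{The Transfer Theorem}

\begin{assumption}\label{a:an}
We have $\cl^\dag\in\cM_{d_y}$. Almost surely $y_0\in\cR^\dag$, and $u$ extends to a holomorphic function bounded by $M$ on $\cN_\rho([0,1])$.
\end{assumption}

For a probability measure $\nu$ on a Euclidean space, we write $\dim\nu>d$ if $\nu$ gives no mass to Borel sets of Hausdorff dimension at most $d$. Equivalently \cite[Chapters 2 and 10]{Falconer},
\begin{equation}\label{eq:locdim}
\liminf_{\varrho\to0}\frac{\log\nu(B(z,\varrho))}{\log\varrho}>d\quad\text{for $\nu$-almost every }z.
\end{equation}
Let $t$ be uniform on $[0,1]$ and independent of the window. Let $y(t)$ be the true hidden state, and define the jet
\[
J_\ell=\bigl(u(t),\dot u(t),\dots,u^{(\ell)}(t)\bigr)\in\R^{q(\ell+1)}.
\]

\begin{assumption}\label{a:dim}
For some $\ell\ge1$, at least one of the following holds:
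\begin{itemize}
\item[(a)] $\dim\Law(J_\ell)>(q-1)(\ell+1)+d_y+d_r$;
\item[(b)] $\dim\Law(J_\ell\,|\,y(t))>(q-1)(\ell+1)+d_r$ almost surely.
\end{itemize}
\end{assumption}

For scalar blocks, (a) says that the attractor reconstructed from $u$ has dimension greater than $d_y+d_r$. For any $q$, (a) holds if $J_{d_y+d_r}$ has a density, and (b) holds if $(y(t),J_{d_r})$ has a density.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:an} and \ref{a:dim} hold, and let $\delta\in(0,1)$. There are $c,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and every $\cl\in\cM_{d_r}$, the following holds with $\bP$-probability at least $1-\delta$. For all $r_0\in\cR$,
\[
\cE(\cl,r_0)\le\epsilon\quad\Longrightarrow\quad\cD(\cl,r_0)\le\omega_c(\epsilon).
\]
\end{theorem}

The constants do not depend on $\cl$. The event does not depend on $r_0$, so the theorem covers every data assimilation scheme, including those which choose $r_0$ after seeing the whole window.

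The proof occupies Sections \ref{ss:tools}--\ref{ss:main}; we outline it here. Run the two closures side by side, with joint state $w=(y,r)$, and let $h(u,w)$ be the difference of their outputs. We cannot assume that this joint system is controllable, since successful learning tends to confine $w$ near a graph over $y$. Suppose that a function $\phi(u,w)$ is small along the data while $\nabla_u\phi$ is not. Then the relation $\phi\approx0$ determines one component of $u$ from the other components and $w$. This confines $J_\ell$ to a neighborhood of a set whose dimension is the threshold in Assumption \ref{a:dim}. Hence $\nabla_u\phi$ is usually small as well, and the argument can be repeated.

A direct use of the implicit function theorem loses a power of $\epsilon$ at each step, which allows only about $\log\log(1/\epsilon)$ steps. The main work is to reduce the loss to a power of $\log(1/\epsilon)$, however degenerate the joint system may be. We can then control about $\log(1/\epsilon)/\log\log(1/\epsilon)$ orders in the Chen--Fliess expansion of $h$, and conclude by analytic continuation.

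\begin{remark}
Embedding theory \cite{Takens} suggests taking $d_r$ large enough to reconstruct the attractor. Assumption \ref{a:dim} asks for the opposite. A closure which can hold a copy of the whole system may fit the data while ignoring its input. A closure which is too small to do so can fit only by responding to its input correctly.
\erm
\end{remark}

\subsection{Sharpness}
Theorem \ref{t:main} does not use the way in which $u$ is generated. The next assumption says that it comes from \eqref{eq:true}. It implies Assumption \ref{a:an} after decreasing $\rho$.

\begin{assumption}\label{a:ode}
The field $f_0$ is holomorphic and bounded by $M$ on $\cN_\rho(Q_{qK})$, and $\cl_k^\dag\in\cM_{d_y}$ for every $k$. System \eqref{eq:true} has a compact forward invariant set $\cA\subset\prod_k(Q_q\times\cR_k^\dag)$. Windows are generated by \eqref{eq:true} from an initial state drawn from a probability measure $\mu$ on $\cA$.
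\end{assumption}

\begin{theorem}\label{t:sharp}
{\rm(i)} Let Assumption \ref{a:ode} hold and let $d_r\ge d_y+2$. After decreasing $\rho$ and increasing $M$, there are $C,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is $\cl\in\cM_{d_r}$ such that every window admits an $r_0\in\cR$ with
\[
\cE(\cl,r_0)\le\epsilon\qquad\text{and}\qquad\cD(\cl,r_0)\ge\omega_C(\epsilon).
\]

{\rm(ii)} Let $q=1$, let $d_y,d_r\ge1$, and let $M$ be large. There are stable linear closures $\cl^\dag\in\cM_{d_y}$, $\cl\in\cM_{d_r}$, and a stationary law $\bP$ satisfying Assumption \ref{a:an}, with the following properties. For $\ell\ge d_y+d_r-1$, the two laws in Assumption \ref{a:dim} have local dimensions exactly $d_y+d_r$ and $d_r$. The risk $\cI_\infty(\cl)$ is zero, and yet $\cD(\cl,r_0)\ge1$ for every window and every $r_0$.
\end{theorem}

The proof is provided in Section \ref{ss:sharp}.

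\begin{remark}
The closure in (i) uses the method of analogues \cite{Lorenz69}. It stores a library of trajectories; one spare variable is a clock, and the other labels the nearest analogue. Measurements of accuracy $\epsilon$ cannot tell whether the outputs came from this closure or from the true one. The lower bound therefore limits any procedure which knows only that the truth lies in $\cM_{d_r}$.
\erm
\end{remark}

\subsection{Closures With Fading Memory}
Call a closure in $\cM_d$ \emph{$\lambda$-contractive} if $\cR=Q_d$ and $\xi^T\partial_rg\,\xi\le-\lambda\|\xi\|_2^2$ on $Q_{q+d}$ for all $\xi\in\R^d$. Its solutions remain in $Q_d$ for all time. For such closures the horizon, the probability and the initialization all disappear from the estimate.

\begin{theorem}\label{t:long}
Let Assumptions \ref{a:an} and \ref{a:dim} hold, and let $\cl^\dag$ be $\lambda$-contractive for some $\lambda>0$. There are $\beta,C,\epsilon_0>0$ such that every $\lambda$-contractive $\cl\in\cM_{d_r}$ with $\cI_\infty(\cl)\le\epsilon$, where $0<\epsilon\le\epsilon_0$, satisfies
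\[
\bigl|m_t(v;r_0)-m_t^\dag(v;y_0)\bigr|\le Ce^{-\lambda t}+\exp\bigl(-\log^\beta(1/\epsilon)\bigr)
\]
for all $t\ge0$, $r_0\in Q_{d_r}$, $y_0\in Q_{d_y}$ and all $2M$-Lipschitz $v\colon[0,\infty)\to Q_q$.
\end{theorem}

The proof is provided in Section \ref{ss:long}.

\subsection{Learning From a Single Trajectory}
\label{ss:learn}
Now let $\mu$ be invariant, and observe $x$ on $[0,T+1]$ along one trajectory started from $\mu$. For each block, the \emph{empirical risk} $\cI_T(\cl)$ is the average of $\min_{r_0}\cE(\cl,r_0)$ over the windows $[s,s+1]$ with $s\in[0,T]$. Let $\mu_T$ be the empirical measure of the full state over $[0,T]$, and let $W_T$ be the expected $1$-Wasserstein distance between $\mu_T$ and $\mu$.

\begin{theorem}\label{t:learn}
Let Assumption \ref{a:ode} hold with $\mu$ invariant, let Assumption \ref{a:dim} hold for every block, and let $\delta\in(0,1)$. There are $c,\epsilon_0>0$ with the following property.

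Let $\epsilon\in(0,\epsilon_0]$ satisfy $\epsilon\ge W_T$. Let $\cl_1,\dots,\cl_K\in\cM_{d_r}$ be produced by any measurable training procedure which achieves $\cI_T(\cl_k)\le\epsilon$. Draw an independent window, with hidden initial states $y_k(0)$, and choose $r_k(0)$ to minimize the fitting error on it.

Then, with probability at least $1-\delta$, the following holds for every $x(0)\in Q_{qK}$ and every field $f(t,x)$ which is piecewise continuous in $t$, $M$-Lipschitz in $x$ and bounded by $M$. The solutions $x$ of \eqref{eq:true} and $\hat x$ of \eqref{eq:hybrid} from these initial data, with $f$ in place of $f_0$, satisfy
\[
|x(t)-\hat x(t)|\le\omega_c(\epsilon)
\]
for $t\le\tau$, as long as both remain in $Q_{qK}$.
\end{theorem}

The proof is provided in Section \ref{ss:learnproof}. Taking $f=f_0$ on $[0,1]$ gives the usual protocol: assimilate, change the physics, and forecast.

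\begin{remark}
If $\mu$ is ergodic then $W_T\to0$. Suppose further that time averages over $[0,T]$ of Lipschitz observables $\varphi$ have variance at most $C\|\varphi\|^2_{\rm Lip}/T$. A partition of unity at scale $\varrho$ gives $W_T\le C\varrho+C\varrho^{-D-1}T^{-1/2}$, where $D=K(q+d_y)$. Thus $W_T$ decays polynomially. If $d_r\ge d_y$, zero empirical risk is attainable, and the forecast error under new physics is at most $T^{-c/\log\log T}$.
\erm
\end{remark}

\section{Examples}
\label{s:examples}

\subsection{Lorenz '96 Multiscale (L96MS) System}
Consider the system \cite{Lorenz96}
\begin{align*}
\dot X_k&=-X_{k-1}(X_{k-2}-X_{k+1})-X_k+F+\frac{h_x}{d_y}\sum_{j=1}^{d_y}Y_{k,j},\\
\varepsilon\dot Y_{k,j}&=-Y_{k,j+1}(Y_{k,j+2}-Y_{k,j-1})-Y_{k,j}+h_yX_k,
\end{align*}
with $h_x<0<h_y$, $\varepsilon>0$ and $X_{k+K}=X_k$. We impose $Y_{k,j+d_y}=Y_{k,j}$, so that the system has the form \eqref{eq:true} with $q=1$. This differs from \cite{Lorenz96,LS}, where the fast variables of adjacent columns are joined. As in the non-Markovian experiments of \cite{LS}, we draw the initial state at random from a box.

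\begin{proposition}
Suppose that the initial state has a compactly supported density and that $K\ge3d_r+1$. Then, after rescaling, Assumptions \ref{a:ode} and \ref{a:dim}(b) hold.
\end{proposition}

\begin{proof}
The advection and coupling terms conserve $\|X\|_2^2+\frac{\varepsilon|h_x|}{d_yh_y}\|Y\|_2^2$, so large sublevel sets of this function are forward invariant. Likewise, a large ball is forward invariant for $Y_k$ under all inputs of a given size. This gives Assumption \ref{a:ode}.

By symmetry, consider the block $k=0$. The indices $-2d_r,\dots,d_r$ are distinct modulo $K$. Induction shows that, for $1\le i\le d_r$,
\[
X_0^{(i)}=X_{-1}X_0\cdots X_{i-2}\,X_i+R_i,
\]
where $R_i$ is a polynomial in the variables $(X_k,Y_k)$ with $-2i\le k\le i-1$. With all other variables fixed, the map $(X_0,\dots,X_{d_r})\mapsto J_{d_r}$ therefore has a triangular Jacobian which is invertible almost everywhere. The state has a density at every time. Hence so does $(Y_0(t),J_{d_r})$.
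\end{proof}

Thus a closure with $d_r\le(K-1)/3$ which fits at one value of $F$ transfers to other values, with no scale separation. For Lorenz's sizes $K=36$ and $d_y=10$, the condition is $d_r\le11$. When $d_y+2\le d_r\le(K-1)/3$, Theorems \ref{t:main} and \ref{t:sharp}(i) apply together.

\subsection{Stationary Data}
Let $q=1$ and let $\mu$ be invariant. The jet $J_\ell$ is an analytic function of the full state. Suppose that its differential is injective $\mu$-almost everywhere; this is the observability rank condition of \cite{HK,Calvello}. The map is then locally bi-Lipschitz at those points, and Assumption \ref{a:dim}(a) becomes
\[
\dim\mu>d_y+d_r.
\]
Numerical evidence indicates that the attractor dimension of the single-scale Lorenz '96 system grows linearly with $K$ \cite{Karimi}. We therefore expect the assumption to hold for the physical measure of L96MS when $K$ is large, but we have not proved this.

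The assumption can be proved for a block driven by a high-dimensional flow:
\[
\dot x_1=-x_1+\varphi(\xi)+m^\dag(x_1,y_1).
\]
Let $\xi$ follow an analytic volume-preserving flow on a compact connected manifold of dimension $D>2d_y+d_r$, and let it be distributed according to volume. A geodesic flow in negative curvature is a chaotic example. Let $\varphi$ be analytic, and suppose that its time derivatives of orders $0,\dots,D-1$ have independent differentials at one point. They then do so almost everywhere, so the vector of these derivatives has a density on $\R^D$. By the displayed equation, this vector is a locally Lipschitz function of $(y_1,J_D)$. If $E$ has dimension at most $d_y+d_r$, then $Q_{d_y}\times E$ has dimension less than $D$. Hence $J_D\in E$ has probability zero.

\subsection{Closures Which See the Whole Resolved State}
For the autonomous system with $K=1$, the jet is a function of $(x,y)\in\R^{q+d_y}$, and Assumption \ref{a:dim} always fails. Transfer can then fail too. The first two examples are nonlinear forms of the closed-loop obstruction in \cite{Gustavsson}. In both, the new physics is $f_0+\mathsf b$ with $\mathsf b$ constant.

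\emph{Example 1:} Let $d_r=d_y$, take any $d_y\times q$ matrix $S$, and set
\[
m(x,r)=m^\dag(x,r-Sx),\qquad g(x,r)=g^\dag(x,r-Sx)+S\bigl(f_0(x)+m(x,r)\bigr).
\]
Then $y=r-Sx$ satisfies $\dot y=g^\dag(x,y)-S\mathsf b$. For $\mathsf b=0$ the hybrid model is the true system in other coordinates. For $\mathsf b\ne0$ its hidden variables feel an arbitrary spurious force. Knowing the correct hidden dimension is therefore not enough.

\emph{Example 2:} Let $r=(y,\xi)$ with $\dot y=g^\dag(x,y)$, take any $\theta\in\R$, and set
\[
\dot\xi=f_0(x)+m^\dag(x,y)+\theta(x-\xi),\qquad m=m^\dag(x,y)-(1-\theta)(x-\xi).
\]
Then $\frac{d}{dt}(x-\xi)=\mathsf b-(x-\xi)$. On the attracting manifold $x-\xi=\mathsf b$, the hybrid model is the true system with forcing $\theta\mathsf b$. It is exact in the training regime, but its sensitivity to forcing is multiplied by $\theta$.

\emph{Example 3:} Transfer is restored by adding a random forcing during training. Let $\mathsf b(t)$ be a polynomial of degree less than $d_r$ whose coefficients, together with the initial state, have a joint density. Then $(x,y,\mathsf b,\dots,\mathsf b^{(d_r-1)})$ has a density at each time. Moreover $x^{(i)}$ is the sum of $\mathsf b^{(i-1)}$ and a function of $(x,y,\mathsf b,\dots,\mathsf b^{(i-2)})$. Hence $(y(t),J_{d_r})$ has a density and Assumption \ref{a:dim}(b) holds, however small the forcing. Under Assumption \ref{a:an}, Theorem \ref{t:main} then applies to the unstructured closures of \cite{LS}.

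\section{Conclusions}

A closure with memory can be learned in one regime and used in others, provided that its hidden dimension is small compared with the dimension of its input. Local closures in a large system can meet this condition without external excitation, whereas global closures cannot. The worst-case loss of accuracy is from $\epsilon$ to $\epsilon^{c/\log\log(1/\epsilon)}$.

The results have limitations. Some form of analyticity is unavoidable, since a smooth closure may be altered freely away from the data. We have not estimated the constants, which deteriorate with the dimensions and the horizon. Theorem \ref{t:long} controls the model error for all time, but closeness of invariant measures in the new regime would also require statistical stability of the true system. Finally, the example in Theorem \ref{t:sharp}(i) is initialized discontinuously. It would be interesting to know whether a H\"older bound holds when the hidden initial states depend on the data in a uniformly Lipschitz way.

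\section{Appendix}

\subsection{Notation and Standard Facts}
\label{ss:tools}
Set $n=d_y+d_r$, $L=n+\ell$, $Q=Q_{q+n}$ and $N=\log(1/\epsilon)$. Let $d_*$ be the right-hand side in whichever case of Assumption \ref{a:dim} holds; necessarily $d_*<q(\ell+1)$. Constants $C,c>0$ may change from line to line. They never depend on $\epsilon$, $\cl$, $r_0$, the window, or the parameters $\Lambda,\eta$ below. We take $N$ large, so that constant factors may be absorbed into powers of $N$.

Define $w=(y,r)$ and
\[
G(u,w)=\bigl(g^\dag(u,y),g(u,r)\bigr),\qquad h(u,w)=m(u,r)-m^\dag(u,y).
\]
Let $V_0=G\cdot\nabla_w$, and $V_\alpha=\partial/\partial u_\alpha$ for $1\le\alpha\le q$. Let $\cF_0$ be the set of components of $h$, and let $\cF_{k+1}=\{V_\alpha\phi:\phi\in\cF_k,\ 0\le\alpha\le q\}$. Cauchy estimates on $k$ nested neighborhoods give
\begin{equation}\label{eq:cauchy}
|\phi|\le2M(Ck)^k\quad\text{on }\cN_{\rho/2}(Q),\qquad\phi\in\cF_k.
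\end{equation}
The central estimate is the following.

\begin{proposition}\label{p:lie}
Let Assumptions \ref{a:an} and \ref{a:dim} hold, and let $\delta\in(0,1)$. There is $B\ge1$ such that, for all large $N$ and every $\cl\in\cM_{d_r}$, the following holds with probability at least $1-\delta$. For each $r_0\in\cR$ with $\cE(\cl,r_0)\le\epsilon$, there is $t_*\in[0,1]$ such that $p_*=(u(t_*),w(t_*))$ satisfies
\begin{equation}\label{eq:lie}
|\phi(p_*)|\le N^{B(k+1)}\epsilon\qquad\text{for all }\phi\in\cF_k,\ 0\le k\le N.
\end{equation}
\end{proposition}

We use three standard facts.

\smallskip\noindent
(F1) \emph{Polynomial approximation.} Let $\psi$ be holomorphic and bounded by $A$ on the $\sigma$-neighborhood of a box. There is a polynomial of degree at most $C\log(2+A/\eta)$ which approximates $\psi$, with any fixed number of derivatives, to within $\eta$ on the $\sigma'$-neighborhood. Here $\sigma'\in(0,\sigma)$ depends only on $\sigma$ and the box. This is Bernstein's theorem on Chebyshev expansions, applied in each variable.

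\smallskip\noindent
(F2) \emph{Propagation of smallness.} Let $H$ be holomorphic and bounded by $1$ on $\cN_\sigma([a,b])$, and let $|H|\le\eta\le1$ on a subinterval of length $\sigma$. Then $|H|\le\eta^\theta$ on $[a,b]$, where $\theta=e^{-C(b-a)/\sigma}$ and $C$ is absolute. This follows from the two-constants theorem \cite[Section 4.3]{Ransford} along a chain of discs.

\smallskip\noindent
(F3) \emph{Semialgebraic sets} \cite[Chapters 5, 7 and 14]{BPR}. Say that a set has complexity at most $D\ge2$ if it is defined by sign conditions on at most $D$ polynomials of degree at most $D$. Let the number of variables be bounded. Then such a set has at most $D^C$ connected components, and a set defined from such sets by a fixed first-order formula has complexity at most $D^C$. These bounds do not depend on the coefficients.

A semialgebraic function is differentiable at almost every point of its domain, and almost every point of the domain is interior. If its graph has complexity at most $D$, the preceding bounds show that it has at most $D^C$ monotone pieces on each line. By Fubini's theorem, such a function $\psi\colon\Omega\to[-1,1]$, with $\Omega$ in a fixed box, satisfies
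\begin{equation}\label{eq:tv}
\int_\Omega|\nabla\psi|\le D^C.
\end{equation}

\subsection{Response Coefficients and Regular Times}
Let $\rho_1$ be the width $\sigma'$ in (F1) for the box $Q$ and $\sigma=\rho/2$. A \emph{test function} is a function $\phi(u,w)$ which is holomorphic and bounded by $e^{N^2}$ on $\cN_{\rho_1}(Q)$, and real on $Q$. We fix one in this subsection and the next.

Regard $w$ and $J=(u,u^{(1)},\dots,u^{(L)})$ as independent variables. Along any window they lie in the box
\[
\mathsf B=Q_n\times Q_q\times[-R,R]^{qL},\qquad R=ML!\rho^{-L}.
\]
A superscript $(j)$ on a function of these variables denotes $j$ applications of the total time derivative $G\cdot\nabla_w+\sum_bu^{(b+1)}\cdot\nabla_{u^{(b)}}$. For $1\le\alpha\le q$ define
\begin{align*}
P_{\alpha,0}&=\partial_{u_\alpha}G,&P_{\alpha,s+1}&=(\partial_wG)P_{\alpha,s}-P_{\alpha,s}^{(1)},\\
a_{\alpha,0}&=\partial_{u_\alpha}\phi,&a_{\alpha,s+1}&=\nabla_w\phi\cdot P_{\alpha,s},
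\end{align*}
and let
\[
\bar a=\max\{|a_{\alpha,s}|:1\le\alpha\le q,\ 0\le s\le n\}.
\]
The $a_{\alpha,s}$ are the Markov parameters of the linearized system with output $\phi$. The functions $\phi^{(i)}$ with $i\le L$, and $a^{(j)}_{\alpha,s}$ with $s+j\le L$, depend only on $(w,J)$. They are holomorphic and bounded by $Ce^{N^2}$ on a fixed neighborhood of $\mathsf B$.

Along a solution of $\dot w=G(u,w)$, let $\Phi$ solve $\dot\Phi=(\partial_wG)\Phi$ with $\Phi(0)=I$. Put $\xi=\Phi^T\nabla_w\phi$ and $\psi_\alpha=\Phi^{-1}\partial_{u_\alpha}G$. Since $\frac{d}{dt}(\Phi^{-1}P_{\alpha,s})=-\Phi^{-1}P_{\alpha,s+1}$, we have
\begin{equation}\label{eq:markov}
a_{\alpha,s+1}(t)=(-1)^s\,\xi(t)\cdot\psi_\alpha^{(s)}(t).
\end{equation}
Perturb $u_\alpha$ in the direction $t^b/b!$, keeping $w(0)$ fixed. By variation of constants and repeated integration by parts, the first variation of $\phi$ is
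\[
a_{\alpha,0}(t)\frac{t^b}{b!}+\int_0^t\xi(t)\cdot\psi_\alpha(\sigma)\frac{\sigma^b}{b!}\,d\sigma
=\sum_{s=0}^La_{\alpha,s}(t)\frac{t^{b+s}}{(b+s)!}+O(t^{L+1}).
\]
Differentiate $i\le L$ times at $t=0$. Every point of $\mathsf B$ is the initial point of a local solution with polynomial input, so on $\mathsf B$ we obtain
\begin{equation}\label{eq:leibniz}
\frac{\partial\phi^{(i)}}{\partial u_\alpha^{(b)}}=\sum_{s+j=i-b}\binom ij\,a^{(j)}_{\alpha,s}.
\end{equation}

Let $\Lambda\ge1$. Given a window and $r_0\in\cR$, call a time \emph{regular} for $\phi$ if, at that time,
\begin{equation}\label{eq:regular}
|\phi^{(i)}|\le\Lambda(|\phi|+\epsilon),\qquad
|a^{(j)}_{\alpha,s}|\le\Lambda(|a_{\alpha,s}|+\epsilon),\qquad
|a_{\alpha,s}|\le\Lambda(\bar a+\epsilon)
\end{equation}
for all $\alpha$, all $i\le L$ and all $s+j\le L$.

\begin{lemma}\label{l:regular}
The times in $[0,1]$ which are not regular have measure at most $N^C\Lambda^{-c}$.
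\end{lemma}

\begin{proof}
Let $\psi$ have $n'\le n$ components, each holomorphic and bounded by $e^{2N^2}$ on a fixed neighborhood of $[0,1]$. We claim that, outside a set of times of measure $N^C\Lambda^{-c}$,
\begin{equation}\label{eq:wr}
|\xi\cdot\psi^{(j)}(t)|\le\Lambda\Bigl(\max_{i<n'}|\xi\cdot\psi^{(i)}(t)|+\epsilon\Bigr)
\end{equation}
for all $j\le L$ and all real vectors $\xi$ with $|\xi|\le e^{2N^2}$.

By (F1) there is a polynomial curve $\tilde\psi$ of degree at most $CN^2$ with $|\xi\cdot(\psi-\tilde\psi)^{(j)}|\le\epsilon/2$ on $[0,1]$ for these $j$ and $\xi$. If $\tilde\psi=0$ the claim follows. Otherwise let $f_1,\dots,f_k$, with $k\le n'$, be a basis of the span of its components. Let $\mathsf W_i$ be the Wronskian of $f_1,\dots,f_i$, and let $\mathsf W_0=1$. These are nonzero polynomials of degree at most $CN^2$. By the Frobenius--P\'olya factorization \cite{Polya}, every $f$ in the span satisfies
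\[
\Bigl(\frac d{dt}-\chi_k\Bigr)\cdots\Bigl(\frac d{dt}-\chi_1\Bigr)f=0,\qquad
\chi_i=\frac{\mathsf W_i'}{\mathsf W_i}-\frac{\mathsf W_{i-1}'}{\mathsf W_{i-1}}.
\]
Suppose that $t$ is at distance at least $\sigma\in(0,1]$ from all complex zeros of the $\mathsf W_i$. Partial fractions give $|\chi_i^{(j)}(t)|\le CN^2\sigma^{-j-1}$ for $j\le L$. Expanding and differentiating the equation, we find
\[
|f^{(j)}(t)|\le(N/\sigma)^{C_1}\max_{i<k}|f^{(i)}(t)|,\qquad j\le L,
\]
for a constant $C_1$. Take $\sigma=N(2/\Lambda)^{1/C_1}$; if this exceeds $1$, the claim is vacuous. The excluded times have measure at most $CN^2\sigma$. At all other times, the choice $f=\xi\cdot\tilde\psi$ gives \eqref{eq:wr}.

By Assumption \ref{a:an} and local existence for holomorphic ODEs, $(u,w)$ extends to a fixed neighborhood of $[0,1]$ with values in $\cN_{\rho_1/2}(Q)$. The matrices $\Phi^{\pm1}$ are bounded there. Apply the claim with $n'=1$ to $\phi$ and to each $a_{\alpha,s}$, viewed as functions of time. This gives the first two inequalities in \eqref{eq:regular}. Apply it with $n'=n$ to each $\psi_\alpha$, and take $\xi=\xi(t)$. By \eqref{eq:markov}, this gives the third.
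\end{proof}

\subsection{The Exceptional Set of Jets}
Let $N\le\Lambda\le e^N$ and $\eta\ge\epsilon$. For $\theta\in[1,2]$, let $Z_\theta$ be the compact set of $(w,J)\in\mathsf B$ at which
\begin{align}
|\phi^{(i)}|&\le\theta\eta&&(i\le L),\label{eq:Z1}\\
|a^{(j)}_{\alpha,s}|&\le\Lambda(|a_{\alpha,s}|+\theta\eta)&&(1\le\alpha\le q,\ s+j\le L),\label{eq:Z2}\\
|a_{\alpha,s}|&\le\Lambda(\bar a+\theta\eta)&&(1\le\alpha\le q,\ s\le L),\label{eq:Z3}\\
\bar a&\ge\Lambda^{L+2}\eta/\theta.\label{eq:Z4}
\end{align}
At these points $\phi$ is small but its response to the input is not. We first show that this response cannot cancel in directions which mainly perturb one input.

\begin{lemma}\label{l:expand}
At each point of $Z_2$ there is an index $\alpha$ with the following property. Let $\sv=(\sv_{\beta,b})$, with $1\le\beta\le q$ and $0\le b\le L$, satisfy
\[
|\sv|\le\Lambda,\qquad\max_{b\le\ell}|\sv_{\alpha,b}|\ge1,\qquad\sv_{\beta,b}=0\ \text{ for }\beta\ne\alpha,\ b\le\ell.
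\]
Then $|\sv\cdot\nabla_J\phi^{(i)}|>2\Lambda\eta$ for some $i\le L$.
\end{lemma}

\begin{proof}
We find a time scale on which one term of \eqref{eq:leibniz} dominates. Let $\kappa=2q(L+1)2^L$. Choose
\[
\sigma\in\{\kappa^{-k}/(3\Lambda):1\le k\le q(L+1)^2\}
\]
so that, for each $\beta$, no two nonzero terms of the sequence $(|a_{\beta,s}|\sigma^s)_{s\le L}$ have ratio in $(1/\kappa,\kappa)$. This is possible because each of the $qL(L+1)/2$ pairs excludes at most two values of $k$. Note that $3\Lambda\sigma\le1/\kappa$ and $\sigma\ge c/\Lambda$.

Let $(\alpha,s_0)$ maximize $|a_{\beta,s}|\sigma^s$, and let $A$ be the maximum. By \eqref{eq:Z4}, $A\ge\sigma^n\bar a\ge\eta$. By \eqref{eq:Z3}, each term with $s>n$ is at most $3\Lambda\sigma^{n+1}\bar a<A$. Thus $s_0\le n$.

Given $\sv$, let $b_0$ maximize $|\sv_{\alpha,b}|\sigma^b$, and let $\Gamma\ge\sigma^\ell$ be the maximum. For every $\beta$ and every $b>\ell$ we have $|\sv_{\beta,b}|\sigma^b\le\Lambda\sigma^{\ell+1}\le\Gamma/\kappa$. Thus $b_0\le\ell$. Also $|\sv_{\beta,b}|\sigma^b\le\Gamma/\kappa$ for all $b$ when $\beta\ne\alpha$.

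Set $i=s_0+b_0\le L$. By \eqref{eq:leibniz},
\[
\sigma^i\,\sv\cdot\nabla_J\phi^{(i)}=\sum_{\beta=1}^q\ \sum_{s+j+b=i}\binom ij\bigl(a^{(j)}_{\beta,s}\sigma^{s+j}\bigr)\bigl(\sv_{\beta,b}\sigma^b\bigr).
\]
The term $(\beta,s,j,b)=(\alpha,s_0,0,b_0)$ has modulus $A\Gamma$. In every other term, the product of the last two factors has modulus at most $A\Gamma/\kappa$:
\begin{itemize}
\item if $j\ge1$, the first is at most $\Lambda\sigma(A+2\eta)\le A/\kappa$, by \eqref{eq:Z2};
\item if $j=0$ and $\beta\ne\alpha$, the second is at most $\Gamma/\kappa$;
\item if $j=0$, $\beta=\alpha$ and $s\ne s_0$, the first is at most $A/\kappa$, by the choice of $\sigma$.
\end{itemize}
The binomial coefficients sum to at most $\kappa/2$. Since $\sigma\le1$,
\[
|\sv\cdot\nabla_J\phi^{(i)}|\ge A\Gamma/2\ge\sigma^L\bar a/2\ge c\Lambda^2\eta>2\Lambda\eta.\qedhere
\]
\end{proof}

In case (a) of Assumption \ref{a:dim}, let $E_y(\phi,\eta)$ be the projection of $Z_1$ onto the coordinates $(u,\dots,u^{(\ell)})$; it does not depend on $y$. In case (b), let it be the same projection of the slice of $Z_1$ on which the true hidden state equals $y$.

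\begin{lemma}\label{l:cover}
Let $\varrho=\Lambda^{-1/(q(\ell+1))}$. For every $y$, the set $E_y(\phi,\eta)$ is covered by at most $N^C\varrho^{-d_*}$ cubes of side $\varrho$.
\end{lemma}

\begin{proof}
\emph{Step 1: a semialgebraic model.} By (F1), approximate the functions $\phi^{(i)}$ and $a^{(j)}_{\alpha,s}$, with their first derivatives, to within $\eta/(8\Lambda)$ on $\mathsf B$ by polynomials of degree at most $CN^2$. Write $\tilde\phi_i$ for the approximation of $\phi^{(i)}$. Define $\tilde Z$ by \eqref{eq:Z1}--\eqref{eq:Z4}, using these polynomials and $\theta=3/2$. Then $\tilde Z$ is compact, has complexity at most $N^C$, and satisfies $Z_1\subset\tilde Z\subset Z_2$. In case (b), replace $\tilde Z$ by its slice at $y$. Let $\tilde E\supset E_y(\phi,\eta)$ be its projection onto $(u,\dots,u^{(\ell)})$.

\emph{Step 2: projections have small volume.} For a subset $S$ of these $q(\ell+1)$ coordinates, let $\pi_S$ be the corresponding projection. We claim that
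\begin{equation}\label{eq:vol}
\vol(\pi_S\tilde E)\le N^C/\Lambda\qquad\text{if }|S|=d_*+1.
\end{equation}
For $z\in\Omega=\pi_S\tilde E$, let $(w(z),J(z))$ be the lexicographically smallest point of $\tilde Z$ above $z$. The components of $J(z)/R$, and the functions $\tilde\phi_i(w(z),J(z))/(2\eta)$, are bounded by $1$. Their graphs have complexity at most $N^C$. Apply \eqref{eq:tv} and Markov's inequality. Outside a subset of $\Omega$ of volume $N^C/\Lambda$, the point $z$ is interior, $(w,J)$ is differentiable at $z$, and
\begin{equation}\label{eq:slow}
|\partial_\zeta J|\le\Lambda,\qquad\bigl|\partial_\zeta[\tilde\phi_i(w,J)]\bigr|\le\Lambda\eta\qquad(i\le L)
\end{equation}
for every direction $\zeta$ with $|\zeta|=1$. We show that there is no such $z$.

Suppose there is, and take $\alpha$ from Lemma \ref{l:expand} at $(w(z),J(z))$. Write $\sv=\partial_\zeta J$, and impose
\[
\partial_\zeta w=0,\qquad\sv_{\beta,b}=0\quad(\beta\ne\alpha,\ b\le\ell).
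\]
In case (b) the equations $\partial_\zeta y=0$ hold automatically. In either case, we have at most $d_*$ linear conditions on $\zeta\in\R^{d_*+1}$, so there is a solution with $|\zeta|=1$. Since $\pi_SJ(z)=z$, we have $\pi_S\sv=\zeta$, and hence $\max_{b\le\ell}|\sv_{\alpha,b}|\ge1$. Since $\partial_\zeta w=0$, \eqref{eq:slow} gives $|\sv\cdot\nabla_J\tilde\phi_i|\le\Lambda\eta$. Therefore
\[
|\sv\cdot\nabla_J\phi^{(i)}|\le\Lambda\eta+q(L+1)\eta/8\le2\Lambda\eta\qquad(i\le L).
\]
This contradicts Lemma \ref{l:expand} and proves \eqref{eq:vol}. As $\tilde E$ lies in a fixed box, \eqref{eq:vol} also holds when $|S|>d_*+1$.

\emph{Step 3: counting cubes.} This is Vitushkin's argument \cite{YC}. Take a uniformly shifted grid of mesh $\varrho$. For each closed cube which meets $\tilde E$, choose a face of least dimension which meets $\tilde E$; it may be the cube itself. Let $\Pi$ be the affine hull of this face. The relative boundary of the face misses $\tilde E$, so its relative interior contains a whole component of $\tilde E\cap\Pi$.

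Each face belongs to a bounded number of cubes, and each set $\tilde E\cap\Pi$ has at most $N^C$ components. Among the grid planes obtained by fixing the coordinates in $S$, the expected number which meet $\tilde E$ is $\varrho^{-|S|}\vol(\pi_S\tilde E)$. For $S=\emptyset$ there is one plane, and we set this volume equal to $1$. Hence, for some shift, the number of cubes is at most
\[
N^C\sum_S\varrho^{-|S|}\vol(\pi_S\tilde E)\le N^C\bigl(\varrho^{-d_*}+\Lambda^{-1}\varrho^{-q(\ell+1)}\bigr)\le N^C\varrho^{-d_*}.\qedhere
\]
\end{proof}

\subsection{Proof of the Transfer Theorem}
\label{ss:main}

\begin{proof}[Proof of Proposition \ref{p:lie}]
\emph{Step 1: polynomially many test functions.} The set $\cF_k$ may be exponentially large, so we first reduce it. Let $k\le N$. By \eqref{eq:cauchy} and (F1), each $\phi\in\cF_k$ has a polynomial approximation $\hat\phi$ of degree at most $CN^2$ which is a test function and satisfies
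\[
|\phi-\hat\phi|\le\epsilon,\qquad|V_\alpha(\phi-\hat\phi)|\le\epsilon\qquad\text{on }Q,\quad0\le\alpha\le q.
\]
These polynomials span a space of dimension at most $N^C$. Among them choose a basis $\cB_k$ of that space with determinant of largest modulus. By Cramer's rule, each $\hat\phi$ is a linear combination of $\cB_k$ with coefficients in $[-1,1]$.

\emph{Step 2: the good event.} Let $\Lambda=N^{B'}$, with $B'$ a large constant, and set
\[
\eta_k=\Lambda^{(L+4)k+1}\epsilon,\qquad E_y=\bigcup_{k\le N}\ \bigcup_{\phi\in\cB_k}E_y(\phi,3\Lambda\eta_k).
\]
By Lemma \ref{l:cover}, $E_y$ is covered by $N^C\varrho^{-d_*}$ cubes of side $\varrho$, where $C$ does not depend on $B'$.

Let $\nu_y$ be the law of $J_\ell$ in case (a), and its conditional law given $y(t)=y$ in case (b). Using closed balls, define for positive integers $i$
\[
F_i=\bigl\{(y,z):\nu_y(B(z,\sigma))\le i\,\sigma^{d_*+1/i}\text{ for all }\sigma\in(0,1]\bigr\}.
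\]
These sets increase with $i$. By \eqref{eq:locdim}, $(y(t),J_\ell)$ lies in their union almost surely. Fix $i$ such that it lies in $F_i$ with probability at least $1-\delta/4$. A cube of side $\varrho$ which contains a point $z$ with $(y,z)\in F_i$ has $\nu_y$-measure at most $i\varrho^{d_*+1/i}$. Therefore
\[
\bP\bigl(J_\ell\in E_{y(t)}\bigr)\le\delta/4+iN^C\varrho^{1/i}\le\delta/2
\]
if $B'$ is large enough. By Markov's inequality, with probability at least $1-\delta$ the window is such that $\{t:J_\ell(t)\in E_{y(t)}\}$ has measure at most $1/2$. This event does not involve $r_0$.

\emph{Step 3: a good time.} Take such a window, and any $r_0$ with $\cE(\cl,r_0)\le\epsilon$. The times at which $|h|>3\epsilon$ have measure at most $1/9$. By Lemma \ref{l:regular}, the times which fail to be regular for some element of $\bigcup_{k\le N}\cB_k$ have measure at most $N^C\Lambda^{-c}$. This is at most $1/9$ for $B'$ large. Hence there is a time $t_*$ which is regular for all these functions, at which $|h|\le3\epsilon$ and $J_\ell(t_*)\notin E_{y(t_*)}$.

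\emph{Step 4: induction.} We show that all elements of $\cF_k$ are bounded by $\eta_k$ at $p_*$. This holds for $k=0$. Suppose that it holds for some $k\le N-1$, and let $\phi\in\cB_k$. Then $|\phi(p_*)|\le2\eta_k$. By \eqref{eq:regular}, conditions \eqref{eq:Z1}--\eqref{eq:Z3} hold at time $t_*$ with $\theta=1$ and $\eta=3\Lambda\eta_k$. The jet is not exceptional, so \eqref{eq:Z4} fails. In particular,
\[
|V_\alpha\phi(p_*)|=|a_{\alpha,0}|\le3\Lambda^{L+3}\eta_k,\qquad1\le\alpha\le q.
\]
The identity $V_0\phi=\phi^{(1)}-\sum_{\alpha\ge1}\dot u_\alpha V_\alpha\phi$ then gives $|V_0\phi(p_*)|\le C\Lambda^{L+3}\eta_k$. By Step 1, every element of $\cF_{k+1}$ is bounded at $p_*$ by
\[
N^C\Lambda^{L+3}\eta_k+\epsilon\le\eta_{k+1},
\]
again for $B'$ large. This proves \eqref{eq:lie} with $B=(L+4)B'$.
\end{proof}

A \emph{controlled path} is a Lipschitz path $p$ in $Q$ with $\dot p=\sum_{\alpha=0}^q\gamma_\alpha V_\alpha(p)$, where the $\gamma_\alpha$ are bounded measurable functions of either sign. Its \emph{length} is $\int\sum_\alpha|\gamma_\alpha|$.

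\begin{lemma}\label{l:fliess}
Suppose that \eqref{eq:lie} holds. There are constants $l_0,c>0$ such that $|h|\le e^{-cN/\log N}$ at the end of every controlled path from $p_*$ of length at most $l_0$.
\end{lemma}

\begin{proof}
Let the path have length $l\le1$. Apply the fundamental theorem of calculus $k_*$ times. This gives the Chen--Fliess expansion \cite{Fliess}, with a remainder involving $\cF_{k_*}$ along the path. The iterated integrals of the $|\gamma_\alpha|$ of order $k$ sum to $l^k/k!$. By \eqref{eq:lie} and \eqref{eq:cauchy}, at the end of the path
\[
|h|\le\sum_{k<k_*}N^{B(k+1)}\epsilon\,\frac{l^k}{k!}+2M(Ck_*)^{k_*}\frac{l^{k_*}}{k_*!}
\le3N^{Bk_*}\epsilon+2M(3Cl)^{k_*}.
\]
Take $k_*=\lfloor N/(2B\log N)\rfloor$ and $l_0=\min\{1,1/(6C)\}$. For $l\le l_0$ the right-hand side is at most $3\sqrt\epsilon+2M2^{-k_*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Work on the event of Proposition \ref{p:lie}, and let $\cE(\cl,r_0)\le\epsilon$. Fix $v\in\cV$ and $t\le\tau$. For $\zeta\in[0,1]$ define
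\begin{equation}\label{eq:homotopy}
v_\zeta=(1-\zeta)u(t_*)+\zeta v,\qquad\dot w_\zeta=\zeta\,G(v_\zeta,w_\zeta),\qquad H(\zeta)=h\bigl(v_\zeta(t),w_\zeta(t)\bigr),
\end{equation}
with $w_\zeta(0)=w((1-\zeta)t_*)$. Then $H(1)=m_t(v;r_0)-m_t^\dag(v;y_0)$.

For $s\le\tau$, the state $w_\zeta(s)$ is reached from $(y_0,r_0)$ in time $(1-\zeta)t_*+\zeta s\le\tau$, using a piecewise continuous input with values in $Q_q$. It therefore lies in $Q_n$. The training trajectory $w$ is holomorphic and bounded on a fixed neighborhood of $[0,1]$. By the Gronwall Lemma and holomorphic dependence on parameters, $H$ extends to a fixed neighborhood of $[0,1]$, where it is holomorphic and bounded by $2M$.

Join $p_*$ to $(v_\zeta(t),w_\zeta(t))$ by a controlled path with three pieces. First follow the training trajectory backwards for time $\zeta t_*$. Then move $u$ along a segment to $v_\zeta(0)$, with $w$ fixed. Finally follow $(v_\zeta,w_\zeta)$. Each piece has length at most $C\zeta$. By Lemma \ref{l:fliess}, $|H|\le e^{-cN/\log N}$ on an interval $[0,c]$.

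Apply (F2) to each component of $H/(2M)$. This gives $|H(1)|\le e^{-cN/\log N}$, with a smaller $c$ which does not depend on $v$ or $t$. Since $e^{-cN/\log N}=\omega_c(\epsilon)$, the proof is complete.
\end{proof}

\subsection{Proof of the Sharpness Theorem}
\label{ss:sharp}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(i) By Assumption \ref{a:ode}, the path of the block on $[0,\tau]$ is a Lipschitz function of the initial state in $\cA$. It extends to a bounded holomorphic function on a fixed neighborhood of $[0,\tau]$, uniformly in that state. Let $D=K(q+d_y)$. For each integer $k\ge2$, choose $k$ points which form a $Ck^{-1/D}$-net of $\cA$. Let $U_1,\dots,U_k$ be the first components of the corresponding paths of the block. For every window there is an index $i$ with $|u_1-U_i|\le Ck^{-1/D}$ on $[0,1]$.

Let $z_1,\dots,z_k$ be equally spaced from $-1$ to $1$, and let $\mathsf L_1,\dots,\mathsf L_k$ be their Lagrange polynomials. For complex $z$ with $|z|\le2$,
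\[
|\mathsf L_i(z)|\le\frac{\bigl(3(k-1)/2\bigr)^{k-1}}{(i-1)!\,(k-i)!}\le\frac{\bigl(3(k-1)\bigr)^{k-1}}{(k-1)!}\le(3e)^k.
\]
Take hidden variables $r=(y,s,z)$, and freeze any others at zero. Let
\[
\dot y=g^\dag(u,y),\quad\dot s=2/\tau,\quad\dot z=0,\qquad\cR=\cR^\dag\times\{-1\}\times\{z_1,\dots,z_k\}.
\]
With $\mathbf e_1$ the first coordinate vector, define
\[
m(u,r)=m^\dag(u,y)+A^{-k}\sum_{i=1}^k\mathsf L_i(z)\Bigl(u_1-U_i\bigl(\tau(s+1)/2\bigr)\Bigr)^k\mathbf e_1.
\]
Decrease $\rho$ so that all terms are holomorphic and the $U_i$ remain bounded. For a large constant $A\ge1$, the added term is then bounded by $1$. Hence $\cl\in\cM_{d_r}$ for every $k$, with $M+1$ in place of $M$.

For $r_0=(y_0,-1,z_i)$ and any input $v$,
\[
|m_t(v;r_0)-m_t^\dag(v;y_0)|=A^{-k}|v_1(t)-U_i(t)|^k.
\]
With $i$ chosen as above, $\cE\le(Ck^{-1/D})^k\le k^{-k/(2D)}$ for large $k$. One of the constant inputs with $v_1=\pm1$ shows that $\cD\ge A^{-k}$. Take $k=\lceil4DN/\log N\rceil$. For large $N$ we have $\log k\ge\frac12\log N$. Thus $\cE\le e^{-N}=\epsilon$, while $\cD\ge e^{-CN/\log N}=\omega_C(\epsilon)$.

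\smallskip
(ii) Let $\chi$ be a real monic polynomial of degree $n$ with simple roots $z_1,\dots,z_n$ on the imaginary axis. Write
\[
\frac{\chi(z)}{(z+1)\cdots(z+n)}=1+\sum_{i=1}^n\frac{\kappa_i}{z+i}.
\]
Let $\dot w_i=-iw_i+u$ for $i=1,\dots,n$. These equations leave $Q_n$ invariant when $|u|\le1$, and we allow all initial states in the cube. Let $y$ consist of the first $d_y$ variables and $r$ of the others, and put
\[
m^\dag=-\sum_{i\le d_y}\kappa_iw_i,\qquad m=u+\sum_{i>d_y}\kappa_iw_i.
\]

Draw $u$ uniformly from a small shift-invariant ellipsoid in the $n$-dimensional space of real solutions of $\chi(d/dt)u=0$. Let $w$ be the solution which is bounded on $\R$. For the mode $u=e^{z_jt}$ we have $w_i=e^{z_jt}/(z_j+i)$, so $m-m^\dag=0$. By linearity, the risk is zero.

For $\ell\ge n-1$, the linear map $u\mapsto J_\ell$ is injective. The map $u\mapsto w(t)$ is bijective, because the Cauchy matrix $(1/(z_j+i))$ is invertible. Thus $J_\ell$ is uniform on an ellipsoid of dimension $n$, and conditionally on $y(t)$ it is uniform on one of dimension $d_r$. Finally, from any initial state, the values of $m-m^\dag$ at time zero for the inputs $v=1$ and $v=-1$ differ by $2$. Hence $\cD\ge1$.
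\end{proof}

\subsection{Proof of the Fading Memory Theorem}
\label{ss:long}

\begin{proof}[Proof of Theorem \ref{t:long}]
With probability at least $1/2$ we have $\min_{r_0}\cE\le2\epsilon$. Apply Proposition \ref{p:lie} with $\delta=1/4$ and with $2\epsilon$ in place of $\epsilon$; this changes $N$ by a constant. We obtain a point $p_*=(u_*,w_*)\in Q$ to which Lemma \ref{l:fliess} applies.

Let $\tau'\ge1$ and $t\le\tau'$. Define $H$ by \eqref{eq:homotopy}, with $u(t_*)=u_*$, but now with $w_\zeta(0)=w_*$. For $\zeta\in[0,1]$ the solution stays in $Q_n$. Its endpoint is joined to $p_*$ by a controlled path of length at most $C\zeta\tau'$. Hence $|H(\zeta)|\le e^{-cN/\log N}$ for $0\le\zeta\le c/\tau'$. Here and below, constants do not depend on $\tau'$.

Let $\zeta_0\in(0,1]$, let $\zeta$ be complex and close to $\zeta_0$, and set $\Delta=\|w_\zeta-w_{\zeta_0}\|_2$. As long as $\Delta\le\rho/2$, contractivity and Taylor's theorem give
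\[
\dot\Delta\le-\lambda\zeta_0\Delta+C\zeta_0\Delta^2+C|\zeta-\zeta_0|,\qquad\Delta(0)=0.
\]
If $|\zeta-\zeta_0|\le c\zeta_0$ with $c$ small, it follows that $\Delta<\rho/2$ for all time. Thus $z\mapsto H(e^z)$ is holomorphic and bounded by $2M$ on a neighborhood of $(-\infty,0]$ of fixed width. Apply (F2) on an interval of length $\log\tau'+C$. For some constant $C_1\ge1$,
\[
|H(1)|\le C\exp\bigl(-c\,(\tau')^{-C_1}N/\log N\bigr).
\]
Choose $\tau'=N^{1/(2C_1)}$. Starting from $w_*$, the outputs of the two closures then differ by at most $C\exp(-c\sqrt N/\log N)$ on $[0,\tau']$, for every admissible input.

Now take any initial state and any $t\ge0$. Replace the state at time $\max\{0,t-\tau'\}$ by $w_*$. By contractivity, this changes the outputs at time $t$ by at most $Ce^{-\lambda\min\{t,\tau'\}}$. The theorem follows for any positive $\beta<1/(2C_1)$.
\end{proof}

\subsection{Proof of the Single Trajectory Theorem}
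\label{ss:learnproof}

\begin{proof}[Proof of Theorem \ref{t:learn}]
By the Gronwall Lemma, $\min_{r_0}\cE(\cl,r_0)$ is a Lipschitz function of the state in $\cA$ from which the window starts. The Lipschitz constant is uniform over $\cl\in\cM_{d_r}$. Hence, for every block,
\[
\bE\sup_{\cl\in\cM_{d_r}}|\cI_\infty(\cl)-\cI_T(\cl)|\le CW_T.
\]
The expected fitting error of $\cl_k$ on the independent window is therefore at most $C\epsilon$. For small $\epsilon$, all $K$ fitting errors are at most $\sqrt\epsilon$ with probability at least $1-\delta/2$.

Condition on the training trajectory, and apply Theorem \ref{t:main} to each block, with $\sqrt\epsilon$ and $\delta/(2K)$ in place of $\epsilon$ and $\delta$. With probability at least $1-\delta$, all $K$ transfer errors are at most $\omega_c(\epsilon)$, after adjusting $c$.

Under the new physics, each $x_k$ is $2M$-Lipschitz until the first time that $x$ or $\hat x$ leaves the cube. Extended as a constant after that time, it belongs to $\cV$. Before that time,
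\begin{align*}
\Bigl|\frac d{dt}(x_k-\hat x_k)\Bigr|
&\le M|x-\hat x|+\omega_c(\epsilon)+\bigl|m_{k,t}(x_k;r_k(0))-m_{k,t}(\hat x_k;r_k(0))\bigr|\\
&\le\omega_c(\epsilon)+C\sup_{s\le t}|x(s)-\hat x(s)|.
\end{align*}
The Gronwall Lemma gives the result, with a smaller $c$.
\end{proof}

\end{document}
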